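# Near-Optimal Selective Sampling on Every Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective sampler on a graph classifies nodes as they arrive and pays for each label it asks to see. Gu, Aggarwal, Liu and Han bounded its regret in terms of the cut size, but their bound is informative only when the label means are spanned by few Laplacian eigenvectors. We remove this restriction and determine the trade-off between regret and labels on every graph, up to polylogarithmic factors in the regret, the label budget and the cut budget. The trade-off is given by a combinatorial quantity, the hiding number. We first present Selective Sampling with Cluster Hierarchies (SSCH), a polynomial-time algorithm that attains the hiding number against adaptive orderings without knowing the cut size or the noise. We then prove a matching lower bound for every graph, cut budget, noise profile and label budget. We also derive a rank-$d$ spectral bound that holds for arbitrary label means. On an $r$-dimensional grid with $n$ nodes, cut size $k$ and $N$ labels, the best previous noise-free bound $\tilde O(kn/N)$ improves to $\tilde O(k(n/N)^{1/r})$.

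**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Selective sampling on graphs, Minimax regret, Label complexity, Hierarchical decomposition

## 1. INTRODUCTION

In selective sampling [7] [14], a learner predicts the label of each example in a stream and then decides whether to buy that label. It is judged by its regret against the Bayes classifier and by the number of labels bought.

When the examples are the $n$ nodes of a known graph, the usual assumption is that few edges join the two classes. Gu, Aggarwal, Liu and Han [17] introduced selective sampling in this setting. They embed the nodes in $\mathbb R^d$ using the Laplacian and assume that the label means are linear in the embedding. For $\kappa\in(0,1]$, their main result (Theorem 7 in [17]) states that their algorithm SSLGC makes $\tilde O(dn^\kappa)$ queries and has regret at most

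$$\epsilon T_\epsilon+\tilde O_\kappa\left(\Big(\frac{1+B\Phi}{\epsilon^2}\Big)^{1/\kappa}+\frac{(1+B\Phi)\,d}{\epsilon^2}\right)\quad\text{for all }\epsilon\in(0,1).\tag{1}$$

Here $\Phi$ is the cut size, $B$ bounds the squared norms of the embedded nodes, and $T_\epsilon$ counts the nodes with margin below $\epsilon$. The exact graph kernel needs $d\ge n-1$, which makes both bounds vacuous. A small $d$ requires the label means to be an exact combination of few eigenvectors, and a small cut does not imply this. The stronger samplers developed for general models [14] [27] do not solve the problem either. On a bounded-degree graph they can query almost every node (Section 6.2).

This leaves a basic question: on a given graph, what regret can be achieved with $N$ labels when the Bayes labeling has a small cut? We answer it up to polylogarithmic factors. For example, on the $\sqrt n\times\sqrt n$ grid with noise-free labels, cut size $\sqrt n$ and $\sqrt n$ queries, the earlier guarantees are trivial, while the optimal regret is $\tilde\Theta(n^{3/4})$.

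We make three contributions.

1. We give a sampler whose regret is bounded by the hiding number of the graph, with no linear model (Theorem 7).
2. We prove a matching lower bound on every graph, so this one sampler is near-optimal for all cut budgets and noise profiles at once (Theorem 8 and Corollary 9).
3. With the $\tilde O(dn^\kappa)$ labels of [17], we obtain regret $\tilde O(\epsilon T_\epsilon+d/\epsilon+\Phi/\sigma_{d+1})$ for arbitrary label means and all $\epsilon\ge n^{-\kappa/2}$, where $\sigma_{d+1}$ is a Laplacian eigenvalue (Corollary 10). Theorem 12 is an analogue for smooth real-valued means.

Section 2 discusses earlier work. Section 3 introduces hierarchies and the hiding number. Section 4 contains the algorithm and the upper and lower bounds. Section 5 derives the spectral bounds, Section 6 treats specific graphs, and Section 7 concludes.

### 1.1 Notation

The graph $G$ is connected and undirected, with node set $V$ of size $n\ge2$. Edge weights are positive integers bounded by a fixed polynomial in $n$. The Laplacian $\mathbf L$ has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$. The boundary $\partial S$ of $S\subseteq V$ is the total weight of the edges leaving $S$. The cut size of $\mathbf h\in\{\pm1\}^V$ is $\Phi(\mathbf h)=\partial\{v:h_v=1\}$. For $\mathbf f\in[-1,1]^V$ we write

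$$T_\epsilon=|\{v:|f_v|<\epsilon\}|,\qquad \psi_{\mathbf f}(\gamma)=|\{v:|f_v|\le\gamma\}|,\qquad \mathrm{err}_{\mathbf f}(\mathbf h)=\sum_{v:\,h_vf_v<0}|f_v|.$$

The notation $\tilde O$ hides powers of $\log n$.

## 2. RELATED WORK

We review three neighboring settings and indicate which ideas we borrow from them.

### 2.1 Online Learning

When all labels are revealed, mistake bounds in terms of the cut size are known for the graph Perceptron [21]. Random spanning trees give nearly optimal bounds in terms of a resistance-weighted cut [9]. Herbster and Robinson [22] predict with specialists attached to clusters of nodes.

Label-efficient forecasters [20] [10] query uniformly at random. With $N$ labels and a perfect expert among $K$, they make $O((n/N)\log K)$ expected mistakes. At most $2n^k$ labelings have cut size at most $k$, so this gives $\tilde O(kn/N)$ on every graph. We use the importance-weighted estimates of [10].

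### 2.2 Active Learning

Offline label selection on graphs is studied in [18] [8] [11], and adaptive cut recovery in [12]. John, Meierhans and Probst Gutenberg [23] approach offline selection through tree cut sparsifiers, which we also use. Dasgupta and Hsu [13] use a cluster hierarchy to guide queries. In these models the learner chooses which nodes to inspect before it predicts. In ours, a label is available only when the adversary presents its node.

### 2.3 Selective Sampling

SSLGC adapts the BBQ rule [7] [25]. For $d$-dimensional linear means, Dekel, Gentile and Sridharan [14] obtain regret $\tilde O(\epsilon T_\epsilon+d/\epsilon)$ with $\tilde O(T_\epsilon+d^2/\epsilon^2)$ labels against adaptive adversaries. Sekhari et al. [27] extend this to general classes through online regression and the eluder dimension. Later graph samplers [29] [28] keep the spectral embedding and compare their mistakes with those of a fully supervised learner. To our knowledge, no earlier work determines the trade-off on an arbitrary given graph.

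Passing undecided examples to a further layer is an idea found in [2] and [16]. The new parts of our method are a rule for rationing labels among clusters, and an analysis that turns the cost of refused labels into a lower-bound instance on the same graph.

## 3. CLUSTER HIERARCHIES

This section recalls the decomposition used by the algorithm and defines the quantity that governs the regret.

### 3.1 Hierarchical Decomposition

A *hierarchy* is a sequence $\mathcal P_1,\dots,\mathcal P_D$ of partitions of $V$, each refining the next. The members of $\mathcal P_i$ are the *clusters* of level $i$. Equal sets on different levels count as different clusters. The clusters of each level are divided into *groups*, and $g$ denotes the total number of groups.

A *signing* $\chi$ assigns $\pm1$ to every cluster. It induces the labeling $\mathbf h^\chi$ that gives each node the sign of its level-1 cluster. A cluster is *turning* if it lies on level $D$ or its sign differs from that of its parent.

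**Lemma 1** (Räcke [26]; Harrelson, Hildrum and Rao [19]) *In polynomial time one can compute a hierarchy with $D=O(\log n)$, singletons on level 1 and $\mathcal P_D=\{V\}$, such that every $\mathbf h\in\{\pm1\}^V$ is induced by a signing with*

$$\sum_{C\text{ turning}}\partial C\le\alpha\,\Phi(\mathbf h),\qquad\alpha=O(\log^2n\log\log n).$$

This is the cut form of the cited result (see also [1], Remark 2.10 and Claim 2.11). In the decomposition tree, the edge above $C$ has capacity $\partial C$, and the cheapest tree cut separating the two classes has capacity at most $\alpha\Phi(\mathbf h)$. Its two sides define $\chi$. We repeat singletons so that all leaves have the same depth.

In this hierarchy, we group the clusters of each level by the value of $\lfloor\log_2\partial C\rfloor$, with a separate group for $\partial C=0$. Then $g=O(\log^2n)$. We call the result the *cut hierarchy*.

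### 3.2 The Hiding Number

A *noise profile* is a nondecreasing function $\psi:[0,1]\to[0,n]$ with $\psi(1)=n$. It limits the number of nodes with margin at most $\gamma$. A hard margin $\epsilon$ corresponds to $\psi(\gamma)=n\,\mathbb I[\gamma\ge\epsilon]$, and Tsybakov noise to $\psi(\gamma)=n\gamma^\nu$.

The *hiding number* $\Gamma(k,\psi,N)$ is the supremum of $\gamma js$ over $\gamma\in(0,1]$ and integers $1\le j\le m$, $s\ge1$ such that

- **(a)** $G$ has $m$ disjoint node sets, each of size at least $s$ and boundary at most $k/j$;
- **(b)** $ms\le\psi(\gamma)$;
- **(c)** $\gamma^2\min\{s,N/m\}\le1$.

By (a), an adversary with cut budget $k$ can flip any $j$ of the sets. By (b), it can give margin $\gamma$ to $s$ nodes of every set. By (c), the learner sees too few labels per set to find the flipped ones in time.

**Lemma 2** *Let $j\le m$, and suppose that (b) holds with $\psi=\psi_{\mathbf f}$ and that (c) holds. If $m<N\epsilon^2$, then $\gamma js\le\epsilon T_\epsilon+m/\epsilon$.*

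Proof. If $\gamma<\epsilon$, then $js\le ms\le T_\epsilon$. Otherwise $\gamma^2N/m>1$, so (c) gives $\gamma^2s\le1$ and $\gamma js\le m/\gamma\le m/\epsilon$. □

## 4. SELECTIVE SAMPLING WITH CLUSTER HIERARCHIES

We now state the protocol, describe the sampler and prove that it is near-optimal.

### 4.1 Problem Definition

The learner knows $G$. An unknown vector $\mathbf f\in[-1,1]^V$ is fixed in advance. In round $t=1,\dots,n$, the adversary presents a new node $v_t$, which may depend on the entire past. The learner predicts $\hat y_t\in\{\pm1\}$ and may then query the label $Y_t\in\{\pm1\}$. This label is drawn afresh with mean $f_{v_t}$. The regret is

$$R=\sum_{t=1}^n|f_{v_t}|\,\mathbb I[\hat y_tf_{v_t}<0].$$

Thus $\mathbb ER$ is the expected excess of mistakes over the Bayes classifier, as in [17].

Let $\mathcal F(k,\psi)$ consist of all $\mathbf f$ with $\psi_{\mathbf f}\le\psi$ for which some $\mathbf h$ has $\mathrm{err}_{\mathbf f}(\mathbf h)=0$ and $\Phi(\mathbf h)\le k$. Let $R^*(k,\psi,N)$ be the minimax expected regret over this class and all fixed orderings. The minimum is over samplers that know $k$ and $\psi$ and make at most $N$ expected queries on each such instance.

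### 4.2 Algorithm

The input is a hierarchy with groups and a number $N\ge1$. Set

$$\ell=\max\{D,\,1+\lceil\log_2n\rceil\},\qquad\beta=6\ell,\qquad\Lambda=240\ell^3,\qquad W=32\Lambda^2N.$$

An arriving node visits the clusters that contain it, from level 1 upward, until one of them decides. Each cluster keeps a count $c$ of its visitors, an estimate $Z$ of the sum of their means, and a nondecreasing *tolerance* $a$.

A cluster needs a permit to sample. Each group has one *stock* of permits for every pair $(s,a)$ of integer powers of two with $1/2\le a<s\le n$. The stock initially contains $\lfloor Wa^2/s^2\rfloor$ permits if $a^2\ge s$, and none otherwise. Permits are never returned. A group has at most $\ell^2$ stocks.

**Algorithm 1** Selective Sampling with Cluster Hierarchies (SSCH)

```
Initialize c = 0, Z = 0, a = 1/2 in every cluster
for t = 1 to n do
  Receive v_t and set ŷ_t = +1
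  for each cluster C containing v_t, from level 1 upward do
    c = c + 1;  s = largest power of two not exceeding c
    loop
      if |Z| > Λa then a = 2a                          (overflow)
      else if a < s and C holds no (s,a)-permit then
        C applies to the (s,a)-stock of its group
        if it is nonempty then C takes a permit
        else a = 2a                                    (refusal)
      else exit loop
    end loop
    p_C = s/a² if a < s, and p_C = 0 otherwise
    if |Z| > βa then ŷ_t = sign(Z) and stop climbing   (C decides)
    else continue                                      (C passes)
  end for
  Predict ŷ_t
  Each visited C, independently with probability p_C,
    queries Y_t and adds Y_t/p_C to its Z
end for
```

Permits exist only when $a^2\ge s$, so $p_C\le1$. Since $|Z|\le n^2$, each cluster doubles its tolerance $O(\log n)$ times, and a round takes $O(D\log n)$ operations. On its first visit, a cluster is refused, raises $a$ to 1 and passes.

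### 4.3 Theoretical Analysis

The main theorem rests on four lemmas, which hold for any hierarchy. The first counts the queries.

**Lemma 3** *SSCH makes at most $g\ell^2W=O(g\ell^8N)$ queries in expectation.*

Proof. An $(s,a)$-permit is used on at most $s$ visits, each with query probability $s/a^2$. The query probabilities attributable to one stock therefore sum to at most $W$. There are at most $g\ell^2$ stocks. □

The second lemma shows that the tolerance controls the estimation error. For a given cluster, let $F_c$ be the sum of $f_v$ over its first $c$ visitors.

**Lemma 4** *With probability at least $1-1/n$, the following holds for every cluster, every visit $c$, and every value $a$ that the tolerance takes during that visit. Before the update at the end of the round,*

$$|Z-F_c|\le\beta a.\tag{2}$$

Proof. We use Freedman's inequality [15]. If martingale differences are at most $b$ in absolute value and their conditional variances sum to at most $w$, then some partial sum reaches $x$ in absolute value with probability at most $2\exp(-x^2/(2w+2bx/3))$.

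Fix a cluster $C$ and $A\in\{1,2,4,\dots,2^{\ell-1}\}$. Let $\xi_t$ indicate that $C$ queries in round $t$. Put $X_t=\xi_tY_t/p_C-f_{v_t}$ if $C$ is visited with $p_C>0$ and final tolerance at most $A$. Put $X_t=0$ otherwise. These conditions are determined before the coins and the label of round $t$ are drawn, so the $X_t$ are martingale differences.

We have $|X_t|\le2/p_C=2a^2/s\le2A$, and the conditional variance is at most $1/p_C\le A^2/s$. There are at most $\ell$ values of $s$, each covering at most $s$ visits. So the variances sum to at most $\ell A^2$. All partial sums are therefore at most $4\ell A$ in absolute value, except with probability $2e^{-24\ell/11}\le2\cdot8^{-\ell}$. There are at most $\ell^2n$ pairs $(C,A)$, and $2\ell^2n8^{-\ell}\le1/n$ because $n\le2^{\ell-1}$.

Suppose that no exception occurs, and let $a\ge1$. Take $A=\min\{a,2^{\ell-1}\}$. Every earlier visit with $p_C>0$ had tolerance at most $A$, so these visits contribute at most $4\ell a$ to $|Z-F_c|$. Every earlier visit with $p_C=0$ had $s\le a$, so there are fewer than $2a$ of them. The current visitor contributes at most 1. The total is at most $4\ell a+3a\le\beta a$. The value $a=1/2$ occurs only when $c=1$, and then $|Z-F_1|\le1$. □

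For the next two lemmas, assume (2) and fix any signing $\chi$. The *mass* of a set of nodes is the sum of their values $|f_v|$. A visitor $v$ of $C$ *disagrees* if $\chi(C)f_v<0$, and *agrees* otherwise. Let $Q_C$ be the mass of the disagreeing visitors of $C$. Let $P_C$ be the mass of the agreeing visitors that $C$ passes. If $C$ is ever visited, let $2b_C\ge1$ be its tolerance at its last pass. We call $C$ *$a$-heavy* if $Q_C\ge\Lambda a/4$, and *$a$-light* otherwise.

**Lemma 5** *Every visited cluster $C$ has the following properties.*

1. *Its decisions incur regret at most $2Q_C$.*
2. *$P_C\le Q_C+4\beta b_C$.*
3. *If $C$ is $b_C$-light, then the doubling from $b_C$ to $2b_C$ was a refusal.*
4. *If $C$ is $a$-light and applies for an $(s,a)$-permit, then it contains at least $\lceil s/2\rceil$ nodes with $|f_v|\le4\Lambda a/s$.*

Proof. Among the first $c$ visitors, the agreeing mass minus the disagreeing mass equals $\chi(C)F_c$. Hence these visitors have

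$$\text{agreeing mass}\le\chi(C)F_c+Q_C,\qquad\text{total mass}\le|F_c|+2Q_C.\tag{3}$$

(1) Decisions equal to $\chi(C)$ cost at most $Q_C$. If $C$ ever decides $-\chi(C)$, let $c$ be the last such visit. By (2), $\chi(C)F_c<0$. By (3), all such decisions together cost at most $Q_C$.

(2) Let $\tau$ be the last passing visit. There $|Z|\le2\beta b_C$, so $|F_\tau|\le4\beta b_C$. Apply (3) with $c=\tau$.

(3) Suppose that the doubling was an overflow, at a visit $c\le\tau$. Then $|F_c|>(\Lambda-\beta)b_C$. On the other hand, $|F_c|$ is at most the mass of the first $\tau$ visitors, which is at most $4\beta b_C+2Q_C$. So $Q_C\ge(\Lambda-5\beta)b_C/2\ge\Lambda b_C/4$, and $C$ is $b_C$-heavy.

(4) At the time of the application, $c\ge s$ and $|Z|\le\Lambda a$. By (2) and (3), the first $s$ visitors have mass at most $(\Lambda+\beta)a+\Lambda a/2\le2\Lambda a$. Fewer than half of them can have $|f_v|>4\Lambda a/s$. □

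The last lemma is the central step. Let $\Gamma_\chi$ be the supremum of $\gamma js$ over $\gamma\in(0,1]$ and integers $1\le j\le m$, $s\ge1$ that satisfy (c) and the following condition:

- **(d)** some group has $m$ clusters, at least $j$ of them turning, each of which contains at least $s$ nodes with $|f_v|\le\gamma$.

Clusters in a group are disjoint, so (d) implies (b) for $\psi_{\mathbf f}$. A top-level cluster with $\gamma=j=m=s=1$ shows that $\Gamma_\chi\ge1$.

**Lemma 6** *If (2) holds, then for every signing $\chi$,*

$$R\le9\ell\left(\mathrm{err}_{\mathbf f}(\mathbf h^\chi)+32\beta\Lambda\ell^2g\,\Gamma_\chi\right)=O\left(\ell\,\mathrm{err}_{\mathbf f}(\mathbf h^\chi)+g\ell^7\,\Gamma_\chi\right).$$

Proof. Let $Q_i=\sum_{C\in\mathcal P_i}Q_C$, so that $Q_1=\mathrm{err}_{\mathbf f}(\mathbf h^\chi)$. Put $Q_{D+1}=\sum_{C\in\mathcal P_D}P_C$. Let $\mathcal T_i$ be the set of visited turning clusters on level $i$, and let $g_i$ be the number of groups on that level.

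A non-turning cluster on level $i$ contributes at most $Q_C$ to $Q_{i+1}$. A turning cluster contributes $P_C$. By Lemma 5(2),

$$Q_{i+1}\le Q_i+4\beta\sum_{C\in\mathcal T_i}b_C.\tag{4}$$

The clusters $C\in\mathcal T_i$ that are $b_C$-heavy contribute at most $4Q_i/\Lambda$ to the sum. By Lemma 5(3), every other $C\in\mathcal T_i$ was refused by a stock $(s,a)$ with $a=b_C$. Charge $C$ to that stock.

Fix a stock $(s,a)$ with $j\ge1$ charged clusters. Among all clusters that ever apply to it, let $m$ be $a$-light and $m'$ be $a$-heavy. Note that $m\ge j$. We claim that

$$ja\le8\Lambda\Gamma_\chi+m'a.\tag{5}$$

This is immediate if $m'\ge m$, so assume $m'<m$. Put $\gamma=\min\{1,4\Lambda a/s\}$. By Lemma 5(4), the tuple $(\gamma,j,m,s')$ satisfies (d) for every integer $1\le s'\le\lceil s/2\rceil$. Since $s>a$, we also have $\gamma\lceil s/2\rceil\ge a/2$.

*Case $a^2<s$.* Take $s'=\min\{\lceil s/2\rceil,\lfloor\gamma^{-2}\rfloor\}$. Then $\gamma^2s'\le1$, so (c) holds. Moreover,

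$$\gamma\lfloor\gamma^{-2}\rfloor\ge\frac1{2\gamma}\ge\frac s{8\Lambda a}\ge\frac a{8\Lambda}.$$

Hence $\Gamma_\chi\ge\gamma js'\ge ja/(8\Lambda)$.

*Case $a^2\ge s$.* The stock gave out all its permits and refused a further cluster, so $m+m'>Wa^2/s^2$. Therefore

$$m>\frac{Wa^2}{2s^2}=N\Big(\frac{4\Lambda a}s\Big)^2\ge N\gamma^2.$$

So (c) holds with $s'=\lceil s/2\rceil$, and $\Gamma_\chi\ge ja/2$. This proves (5).

Next we sum $m'a$ over the stocks of level $i$. A cluster $C$ is counted for at most $\ell$ values of $s$, and only for powers of two $a\le4Q_C/\Lambda$. These powers sum to at most $8Q_C/\Lambda$. The total is thus at most $8\ell Q_i/\Lambda$, and

$$\sum_{C\in\mathcal T_i}b_C\le\frac{8\ell+4}\Lambda Q_i+8\Lambda\ell^2g_i\Gamma_\chi.$$

Since $\ell\ge2$, we have $4\beta(8\ell+4)/\Lambda\le1/\ell$. So (4) becomes

$$Q_{i+1}\le(1+1/\ell)\,Q_i+32\beta\Lambda\ell^2g_i\Gamma_\chi.$$

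As $D\le\ell$, each of $Q_1,\dots,Q_{D+1}$ is at most $e\,(Q_1+32\beta\Lambda\ell^2g\Gamma_\chi)$.

By Lemma 5(1), decisions cost at most $2\sum_{i\le D}Q_i$. The nodes that no cluster decides have mass at most $Q_D+Q_{D+1}$. The lemma follows because $(2D+2)e\le9\ell$. □

**Theorem 7** (Regret and Label Complexity) *On the cut hierarchy, SSCH makes $O(N\log^{10}n)$ queries in expectation. For every $\mathbf f\in[-1,1]^V$, every adaptive ordering and every $\mathbf h\in\{\pm1\}^V$,*

$$\mathbb ER\le O(\log n)\,\mathrm{err}_{\mathbf f}(\mathbf h)+O(\log^9n)\,\Gamma\big(2\alpha\Phi(\mathbf h),\psi_{\mathbf f},N\big).$$

Proof. The query bound is Lemma 3. Let $\chi$ be the signing given by Lemma 1 for $\mathbf h$, and consider $m$ clusters as in (d). One of the $j$ turning clusters has boundary at most $\alpha\Phi(\mathbf h)/j$. All $m$ clusters lie in its group, so their boundaries are at most $2\alpha\Phi(\mathbf h)/j$. This is (a), and hence $\Gamma_\chi\le\Gamma(2\alpha\Phi(\mathbf h),\psi_{\mathbf f},N)$. Now apply Lemma 6. The event that (2) fails adds at most $1\le\Gamma_\chi$ to $\mathbb ER$. □

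The first term vanishes when $\mathbf h$ is a Bayes labeling. The bound also covers Bayes labelings that are only close to one with a small cut.

### 4.4 Lower Bound

The converse uses a standard testing argument, of the kind applied to active learning in [6].

**Theorem 8** (Lower Bound) *For every graph, every $k\ge0$, every noise profile $\psi$ and every $N>0$,*

$$R^*(k,\psi,N)\ge\tfrac1{64}\,\Gamma(k,\psi,64N).$$

Proof. Let $(\gamma,j,m,s)$ satisfy (a)–(c) with budget $64N$. If $64N\gamma^2\le m$ (Case I), put $s'=s$. Otherwise $\gamma^2s\le1$ (Case II), and we put $s'=\lceil s/16\rceil$.

*The instance.* Let $q=\lfloor m/j\rfloor$, so that $jq\ge m/2$. Index $jq$ of the sets in (a) as $S_{bi}$, with $b\le j$ and $i\le q$. Choose $U_{bi}\subseteq S_{bi}$ of size $s'$. Fix an ordering that presents $U=\bigcup U_{bi}$ first.

Draw $\theta_1,\dots,\theta_j$ independently, with $\Pr(\theta_b=0)=1/2$ and $\Pr(\theta_b=i)=1/(2q)$ for $1\le i\le q$. Let $\mathbf h$ equal $-1$ exactly on the sets $S_{b\theta_b}$ with $\theta_b\ne0$. Put $\mathbf f=\gamma\mathbf h$ on $U$ and $\mathbf f=\mathbf h$ elsewhere. By (a) and (b), $\mathbf f\in\mathcal F(k,\psi)$.

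*Indistinguishability.* Let $\mathbb P_{bi}$ denote the law conditioned on $\theta_b=i$. Consider the other coordinates of $\theta$ together with the learner's transcript up to its last prediction on $U_{bi}$. Let $\delta_{bi}$ be the total variation distance between their laws under $\mathbb P_{b0}$ and $\mathbb P_{bi}$. Let $n_{bi}$ be the $\mathbb P_{b0}$-expected number of labels from $U_{bi}$ in this transcript. Only these labels have different conditional distributions under the two laws. We claim that

$$\delta_{bi}\le2\gamma\sqrt{n_{bi}}.\tag{6}$$

If $\gamma\le1/2$, each such label contributes $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$ to the relative entropy. The chain rule and Pinsker's inequality then give (6). If $\gamma>1/2$, couple the two runs until the first query in $U_{bi}$. This gives $\delta_{bi}\le\min\{1,n_{bi}\}\le\sqrt{n_{bi}}$, which implies (6).

In Case I, conditioning on $\theta_b=0$ at most doubles the expected number of queries in $\bigcup_iU_{bi}$. So $\sum_{b,i}n_{bi}\le2N$, and the average of the $n_{bi}$ is at most $4N/m\le1/(16\gamma^2)$. In Case II, each $n_{bi}\le s'-1\le1/(16\gamma^2)$. In both cases, (6) and concavity show that the average of the $\delta_{bi}$ is at most $1/2$.

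*Regret.* Let $x_{bi}$ be the fraction of $U_{bi}$ on which the learner predicts $-1$. Counting regret on $U_{bi}$ only when $\theta_b\in\{0,i\}$, we obtain

$$\mathbb ER\ge\frac{\gamma s'}{2q}\sum_{b,i}\big(\mathbb E_{b0}x_{bi}+1-\mathbb E_{bi}x_{bi}\big)\ge\frac{\gamma s'}{2q}\sum_{b,i}(1-\delta_{bi})\ge\frac{\gamma js'}4\ge\frac{\gamma js}{64}.$$

Some value of $\theta$ attains this average. Taking the supremum over $(\gamma,j,m,s)$ completes the proof. □

Since $\Gamma$ is nondecreasing in $k$ and $\psi$, Theorems 7 and 8 combine as follows.

**Corollary 9** (Optimality on Every Graph) *Run SSCH on the cut hierarchy with parameter $64N$. It makes $O(N\log^{10}n)$ expected queries. Simultaneously for all $k$ and $\psi$, all $\mathbf f\in\mathcal F(k,\psi)$ and all adaptive orderings,*

$$\mathbb ER\le O(\log^9n)\,R^*(2\alpha k,\psi,N).$$

The benchmark on the right knows the cut budget and the noise profile, and faces only fixed orderings. Note that logarithmic factors enter the two budgets as well as the regret. This matters on graphs where $R^*$ jumps as a function of $k$ or $N$.

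## 5. LOW-RANK APPROXIMATION

In this section we derive bounds with the parameters $d$ and $\kappa$ of (1), without assuming that $\mathbf f$ lies in a low-dimensional space. Throughout, $1\le d<n$.

**Corollary 10** *On the cut hierarchy with $N=2dn^\kappa$, SSCH makes $\tilde O(dn^\kappa)$ expected queries. For every $\mathbf f$ with Bayes labeling $\mathbf h$, and every $\epsilon\in[n^{-\kappa/2},1]$,*

$$\mathbb ER=\tilde O\left(\epsilon T_\epsilon+\frac d\epsilon+\frac{\Phi(\mathbf h)}{\sigma_{d+1}}\right).$$

Proof. Consider a tuple in the definition of $\Gamma(k,\psi_{\mathbf f},N)$. If $m\le d$, use Lemma 2. If $m>d$, we use the easy direction of the higher-order Cheeger inequality [24]. Let $S_1,\dots,S_m$ be the sets in (a), and let $\mathbf x=\sum_ic_i\mathbf 1_{S_i}$. Then

$$\mathbf x^\top\mathbf L\mathbf x\le2\sum_ic_i^2\,\partial S_i\le\frac{2k}{js}\|\mathbf x\|^2.$$

By the Courant–Fischer theorem, $\sigma_{d+1}\le\sigma_m\le2k/(js)$. So $\gamma js\le2k/\sigma_{d+1}$. Apply Theorem 7. □

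The restriction on $\epsilon$ loses nothing relative to (1), which exceeds $n$ when $\epsilon<n^{-\kappa/2}$.

A real-valued $\mathbf f$ can have small energy $\mathbf f^\top\mathbf L\mathbf f$ although its signs have a large cut. For this case we use a different hierarchy. Its construction combines barycentric spanners [3] with exponential clocks [5].

**Lemma 11** *There is a random map $\rho:V\to V$ that takes at most $K=2+4(d+1)\ln n$ values and satisfies, for every $\mathbf f$,*

$$\mathbb E\sum_v(f_v-f_{\rho(v)})^2\le8\ln n\cdot\frac{\mathbf f^\top\mathbf L\mathbf f}{\sigma_{d+1}}.$$

Proof. Let $\eta=2\ln n/\sigma_{d+1}$ and $\mathbf H=e^{-\eta\mathbf L}$. This matrix is symmetric and stochastic, with positive entries. Its part $\mathbf H'$ on the first $d$ eigenvectors has rank $d$ and differs from $\mathbf H$ by at most $n^{-2}$ in each entry.

Choose rows $u_1,\dots,u_d$ of $\mathbf H'$ that span the largest volume. By Cramer's rule, every row of $\mathbf H'$ is a combination of them with coefficients in $[-1,1]$. Hence $H_{vu}\le\sum_iH_{u_iu}+(d+1)n^{-2}$, and

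$$\sum_u\max_vH_{vu}\le d+1.\tag{7}$$

Draw independent rate-one exponential variables $E_u$, and let $\rho(v)=\arg\min_uE_u/H_{vu}$. Then $\Pr(\rho(v)=u)=H_{vu}$, and each minimum is itself a rate-one exponential. With probability at least $1-1/n$, all $n$ minima are at most $2\ln n$. In that event, every $u$ in the image of $\rho$ satisfies $E_u\le2\ln n\cdot\max_vH_{vu}$. By (7), the expected size of the image is at most $1+2(d+1)\ln n=K/2$. Furthermore,

$$\mathbb E\sum_v(f_v-f_{\rho(v)})^2=2\,\mathbf f^\top(\mathbf I-\mathbf H)\mathbf f\le2\eta\,\mathbf f^\top\mathbf L\mathbf f.$$

Redraw until the image has size at most $K$. This event has probability at least $1/2$, so the last expectation at most doubles. □

**Theorem 12** (Energy Bound) *Let $\epsilon_0\in(0,1]$. Run SSCH with $N=2K/\epsilon_0^2$ on the hierarchy with one level and one group whose clusters are the nonempty fibers of $\rho$. It makes $\tilde O(d/\epsilon_0^2)$ expected queries. For every $\mathbf f$, every adaptive ordering and every $\epsilon\in[\epsilon_0,1]$,*

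$$\mathbb ER=\tilde O\left(\epsilon T_\epsilon+\frac{d+\mathbf f^\top\mathbf L\mathbf f/\sigma_{d+1}}\epsilon\right).$$

Proof. Give the fiber of $u$ the sign of $f_u$, with $\mathrm{sign}(0)=1$. If $h^\chi_vf_v<0$, then $|f_v|\le|f_v-f_{\rho(v)}|$. Therefore

$$\mathrm{err}_{\mathbf f}(\mathbf h^\chi)\le\epsilon T_\epsilon+\frac1\epsilon\sum_v(f_v-f_{\rho(v)})^2.$$

There are at most $K<N\epsilon^2$ clusters, so Lemma 2 gives $\Gamma_\chi\le\epsilon T_\epsilon+K/\epsilon$. Apply Lemmas 3, 4 and 6 conditionally on $\rho$, and then Lemma 11. □

For comparison, let $d_\mu=1+\log_2\det(\mathbf I+\mathbf L^\dagger/\mu)$ and $J=d_\mu+\mu\,\mathbf f^\top\mathbf L\mathbf f$. With the log-determinant bounded by its value on the whole graph, the kernel analysis of [14] gives regret $\tilde O(\epsilon T_\epsilon+J/\epsilon)$ with $\tilde O(T_\epsilon+Jd_\mu/\epsilon^2)$ labels. Assume $d_\mu<n$, since otherwise this is trivial. Let $d$ count the eigenvalues that are at most $1/\mu$. Then $d\le d_\mu$ and $1/\sigma_{d+1}<\mu$. So, for a prescribed $\epsilon$, Theorem 12 attains the same regret with $\tilde O(d_\mu/\epsilon^2)$ labels.

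If $\mathbf f$ happens to lie exactly in a low-dimensional space, a linear sampler may do better than the worst case over small cuts. Any such guarantee can be kept.

**Corollary 13** (Merging) *Two samplers $\mathcal A$ and $\mathcal B$ can be merged, using their queries and $\tilde O(\epsilon_0^{-2})$ further expected queries, so that for every $\epsilon\in[\epsilon_0,1]$,*

$$\mathbb ER=\tilde O\big(\min\{\mathbb ER_{\mathcal A},\mathbb ER_{\mathcal B}\}+\epsilon T_\epsilon+1/\epsilon\big).$$

Proof. Run both samplers, and follow them when they agree. Send the other rounds to SSCH with the single cluster $V$, parameter $N=2/\epsilon_0^2$ and labels $\hat y^{\mathcal A}_tY_t$. On these rounds, predict its output times $\hat y_t^{\mathcal A}$.

The mean of each new label has absolute value $|f_{v_t}|$ and is determined before the cluster's coin and the label are drawn. So the proofs of Lemmas 3–6 apply unchanged, with $Q_1$ in place of $\mathrm{err}_{\mathbf f}(\mathbf h^\chi)$. The two signings give $Q_1\le R_{\mathcal A}$ and $Q_1\le R_{\mathcal B}$, and Lemma 2 gives $\Gamma_\chi\le\epsilon T_\epsilon+1/\epsilon$. The rounds of agreement cost at most $\min\{R_{\mathcal A},R_{\mathcal B}\}$. □

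With $\epsilon_0=n^{-\kappa/2}$, the added regret and queries are within logarithmic factors of those in (1). Thus one sampler can have both the guarantee of a rank-$d$ linear sampler and ours.

## 6. RESULTS ON SPECIFIC GRAPHS

We evaluate the hiding number on standard graphs and compare the outcome with earlier samplers.

### 6.1 Grids, Expanders and Paths

**Corollary 14** *Suppose that $\partial S\ge\iota|S|^{1-1/r}$ whenever $|S|\le n/2$, where $r\in[2,\infty]$. Let $1<N\le n$ and $\epsilon\in(N^{-1/2},1]$. For every $\mathbf f$ whose Bayes labeling has cut size at most $k$, SSCH on the cut hierarchy uses $\tilde O(N)$ expected queries and has*

$$\mathbb ER=\tilde O\left(\frac k\iota\Big(\frac nN\Big)^{1/r}+\epsilon T_\epsilon+\frac1\epsilon\right).$$

Proof. We bound $\Gamma(k,\psi_{\mathbf f},N)$ for arbitrary $k$ and apply Theorem 7. For $m=1$, use Lemma 2. For $m\ge2$, one of the sets in (a) has at most $n/2$ nodes, so $j\le k/(\iota s^{1-1/r})$. Since $r\ge2$, this gives $\gamma js\le(k/\iota)(\gamma^2s)^{1/r}$. Finally, (c) and $ms\le n$ imply $\gamma^2s\le n/N$. □

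The term involving $k$ does not depend on the noise. Expanders have $r=\infty$, and the $r$-dimensional grid has $\iota=1$ [4].

For fixed $r$, the grid bound is tight when $64N\le n$ and $k\ge2r(n/N)^{1-1/r}$. Take $m\ge64N$ disjoint subcubes of side $b=\Theta((n/N)^{1/r})$, with $b\le(n/N)^{1/r}$. Set $\gamma=1$, $s=b^r$ and $j=\min\{m,\lfloor k/(2rb^{r-1})\rfloor\}$. Theorem 8 then gives regret $\Omega(\min\{n,k(n/N)^{1/r}\})$, even without noise.

On the unweighted path, the noise does matter. For $\psi(\gamma)=n\gamma^\nu$ with fixed $\nu>0$, and integers $2\le k\le N\le n$,

$$\Gamma(k,\psi,N)=\Theta\left(n\Big(\frac kN\Big)^{\min\{1,(1+\nu)/2\}}+n\Big(\frac kn\Big)^{\frac{1+\nu}{2+\nu}}\right).$$

For the upper bound, note that $j\le k$. If $m\ge N\gamma^2$, then $\gamma js\le n\gamma^{1+\nu}\min\{1,k/(N\gamma^2)\}$. If $\gamma^2s\le1$, then $\gamma js\le\min\{k/\gamma,n\gamma^{1+\nu}\}$. Maximizing over $\gamma$ gives the two terms.

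For the lower bound, use intervals with $j=\lfloor k/2\rfloor$ and $s=\lfloor n\gamma^\nu/m\rfloor$. Take either $\gamma=1$ and $m=N$, or $\gamma=\max\{(j/N)^{1/2},(j/n)^{1/(2+\nu)}\}$ and $m=j$.

### 6.2 Comparison with Earlier Samplers

Call a sampler *$\delta$-certifying* on a class if, for each target in the class, with probability at least $1-\delta$ it predicts the Bayes label on every round in which it makes no query. The samplers of [14] and [27] are designed to have this property.

**Proposition 15** *Let $k$ be at least the largest weighted degree of $G$. A sampler that is $\delta$-certifying on the noise-free labelings of cut size at most $k$ makes at least $(1-2\delta)n$ expected queries on $\mathbf f\equiv1$, under any fixed ordering.*

Proof. Fix $v$, and let $\mathbf f'$ differ from $\mathbf f\equiv1$ only in having $f'_v=-1$. Both vectors belong to the class. The prediction and the query decision at $v$ have the same law under both. Skipping $v$ while predicting $-1$ has probability at most $\delta$ because of $\mathbf f$. Skipping $v$ while predicting $+1$ has probability at most $\delta$ because of $\mathbf f'$. Sum over $v$. □

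SSCH escapes this bound because it controls the total mass of its errors and does not certify individual predictions. Table 1 summarizes the comparison.

**Table 1:** Noise-free labels with cut size at most $k$, where $k\ge2r$, on the $r$-dimensional grid for fixed $r\ge2$.

| Method | Queries | Regret |
|---|---|---|
| SSLGC, exact kernel [17] | bound is vacuous | bound is vacuous |
| Certifying samplers [14] [27] | $\Omega(n)$ | $\tilde O(k)$ |
| Uniform querying [20] [10] | $N$ | $\tilde O(kn/N)$ |
| **SSCH** | $\tilde O(N)$ | $\tilde O(k(n/N)^{1/r})$ |
| Any sampler, in the range of Section 6.1 | $N$ | $\Omega(\min\{n,k(n/N)^{1/r}\})$ |

## 7. CONCLUSIONS

The hiding number characterizes selective sampling with a small cut on every graph and under every noise profile, up to polylogarithmic factors in the regret and the two budgets. A single efficient sampler attains it, and the same method gives rank-$d$ guarantees without a linear model.

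The logarithmic factors are large and have not been optimized, so we make no claim about practical performance. It remains open whether the factor $\alpha$ in the cut budget can be removed, and whether a graph-by-graph characterization also holds under a bound on $\mathbf f^\top\mathbf L\mathbf f$, where we have proved only an upper bound.

## 8. REFERENCES

[1] D. Agassy, D. Dorfman, and H. Kaplan. Improved tree sparsifiers in near-linear time. arXiv:2511.06574, 2025.

[2] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

[3] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

[4] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11, 1991.

[5] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013.

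[6] R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Trans. Inf. Theory*, 54, 2008.

[7] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *ICML*, 2009.

[8] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Active learning on trees and graphs. In *COLT*, 2010.

[9] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 14, 2013.

[10] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 51, 2005.

[11] V. Cohen-Addad, S. Lattanzi, and S. Meierhans. Algorithms and hardness for active learning on graphs. In *ICML*, 2025.

[12] G. Dasarathy, R. Nowak, and X. Zhu. S²: An efficient graph based active learning algorithm with application to nonparametric classification. In *COLT*, 2015.

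[13] S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. In *ICML*, 2008.

[14] O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *JMLR*, 13:2655–2697, 2012.

[15] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

[16] C. Gentile, Z. Wang, and T. Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.

[17] Q. Gu, C. Aggarwal, J. Liu, and J. Han. Selective sampling on graphs for classification. In *KDD*, pages 131–139, 2013.

[18] A. Guillory and J. Bilmes. Label selection on graphs. In *NIPS*, 2009.

[19] C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *SPAA*, 2003.

[20] D. Helmbold and S. Panizza. Some label efficient learning results. In *COLT*, 1997.

[21] M. Herbster and M. Pontil. Prediction on a graph with a perceptron. In *NIPS*, 2006.

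[22] M. Herbster and J. Robinson. Online prediction of switching graph labelings with cluster specialists. In *NeurIPS*, 2019.

[23] J. John, S. Meierhans, and M. Probst Gutenberg. An approximation algorithm for graph label selection. arXiv:2605.18623, 2026.

[24] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61, 2014.

[25] F. Orabona and N. Cesa-Bianchi. Better algorithms for selective sampling. In *ICML*, 2011.

[26] H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

[27] A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. In *NeurIPS*, 2023.

[28] P. Yang, P. Zhao, Z. Hai, W. Liu, S. C. H. Hoi, and X.-L. Li. Efficient multi-class selective sampling on graphs. In *UAI*, 2016.

[29] P. Yang, P. Zhao, V. W. Zheng, and X.-L. Li. An aggressive graph-based selective sampling algorithm for classification. In *ICDM*, 2015.
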